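\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\fdp}{\textnormal{FDP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\title{False Discovery Rate Control for Compliant Procedures\\ under Dependent Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dwork, Su and Zhang proved that every procedure compliant with the Benjamini--Hochberg critical values satisfies $\fdr_k\le C_k\pi_0q$ for $k\ge2$, provided that the true null $p$-values are jointly independent. We remove the independence assumption. To any joint distribution we attach a number $\Lambda\ge1$ that depends only on pairs of true nulls. It equals $1$ under pairwise independence or negative association, and for two-sided $z$-tests it is at most the largest row sum of squared correlations. We show that a bound linear in $q$ and free of the number of hypotheses can be guaranteed exactly when $k>\Lambda$. The optimal constant exceeds $1$ by an amount of order $(\Lambda/k)^{1/3}+\Lambda/(k-\Lambda)$, with leading term $(3\Lambda/k)^{1/3}$ for integer $\Lambda$. For jointly Gaussian nulls the cube root improves to a square root, which is again optimal. The false nulls are arbitrary throughout, and the bounds carry over to the differentially private procedure PrivateBHq.
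\end{abstract}

\section{Introduction}

Test statistics computed from one database are rarely independent. In a genome-wide association study, for instance, neighboring variants are correlated whether or not they affect the trait. Such studies also involve sensitive records, and the noise added to protect them changes which hypotheses are rejected. An error guarantee for this setting should tolerate both the dependence and the noise.

Dwork, Su and Zhang \cite{DSZ} dealt with the noise. Suppose that $m$ hypotheses are tested at level $0<q<1$, that $n\ge1$ of them are true nulls, and that $\pi_0=n/m$. A procedure that makes $R$ rejections, $V$ of them false, is \emph{compliant} if no rejected $p$-value exceeds $qR/m$. This is a case of the self-consistency condition of \cite{BR}. It holds for the step-up procedure of Benjamini and Hochberg \cite{BH} (BHq), for its step-down version and, with high probability, for the private procedure of \cite{DSZ}. The main theorem of \cite{DSZ} states that if the true null $p$-values are jointly independent, then every compliant procedure satisfies
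\begin{equation}\label{eq:dsz}
\fdr_k:=\E\Big[\frac VR;\,V\ge k\Big]\le C_k\pi_0q\quad(k\ge2),\qquad C_k=\E\sup_{j\ge k}\frac{j}{\Gamma_j}.
\end{equation}
Here $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process. The constant $C_k$ is optimal and tends to $1$. Nothing is assumed about the false nulls, which may be chosen after seeing the true ones.

In this paper we extend \eqref{eq:dsz} to dependent true nulls. Its original proof uses a backward submartingale that dependence destroys, so a different argument is needed. We
\begin{enumerate}
\item prove a bound that involves only the bivariate distributions of the true nulls, and
\item determine the range of $k$ for which such a bound exists and the size of its optimal constant, both in general and for Gaussian statistics.
\end{enumerate}

The next two subsections state the results. Section \ref{sec:link} evaluates our measure of dependence in examples. Section \ref{sec:proof} proves the upper and lower bounds, Section \ref{sec:private} applies them to private testing, and Section \ref{sec:disc} lists what remains open. The longer proofs are in the appendix.

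\subsection{Measuring dependence within the null}

Let $p_1,\dots,p_n$ be the true null $p$-values, so that $\P(p_i\le u)\le u$, and write
\[
c_{ij}(u)=\cov\big(\one\{p_i\le u\},\one\{p_j\le u\}\big).
\]

\begin{definition}\label{def:link}
For $i\ne j$, the \emph{linkage} $w_{ij}$ is the smallest $w\in[0,1]$ such that
\begin{equation}\label{eq:link}
c_{ij}(u)\le wu\ \text{ for all }u\in(0,1],\qquad (1-w)\int_0^1\frac{c_{ij}(u)_+}{u^2}\dd u\le4w,
\end{equation}
with the convention $0\cdot\infty=0$. Put $w_{ii}=1$. The true nulls are \emph{$\Lambda$-linked} if $\sum_{j}w_{ij}\le\Lambda$ for every $i$.
\end{definition}

The values of $w$ satisfying \eqref{eq:link} form a closed interval containing $1$. Hence every joint distribution is $\Lambda$-linked for some $\Lambda\in[1,n]$. The first inequality limits the covariance at each threshold. The second limits the tendency of two $p$-values to be extremely small together. The factor $4$ is chosen so that two-sided $z$-tests with correlation $r$ have linkage at most $r^2$.

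\subsection{FDR control without independence}

\begin{theorem}\label{thm:main}
If the true nulls are $\Lambda$-linked, then for every integer $k>\Lambda$ every compliant procedure satisfies
\begin{equation}\label{eq:main}
\fdr_k\le\Big[1+\Big(\frac{3\Lambda}{k}\Big)^{1/3}+5\sqrt{\frac\Lambda k}+\frac{5\Lambda}{k-\Lambda}\Big]\pi_0q .
\end{equation}
If $\Lambda=1$, the bracket can also be replaced by $3+2\log2<4.39$.
\end{theorem}

\begin{corollary}\label{cor:cases}
Theorem \ref{thm:main} applies with
\begin{enumerate}
\item $\Lambda=1$, if the true nulls are pairwise independent or negatively associated;
\item $\Lambda=D$, if each true null is pairwise independent of all but at most $D-1$ of the others;
\item $\Lambda=\max_i\sum_jr_{ij}^2$ for two-sided $z$-tests, and $\Lambda=\max_i\sum_j(r_{ij})_+$ for one-sided $z$-tests, if each pair of null statistics is standard bivariate normal with correlation $r_{ij}$.
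\end{enumerate}
\end{corollary}

In genetics, the sum $\sum_jr_{ij}^2$ is called the LD score of variant $i$ \cite{LD}. Here it runs over true nulls only.

Let $K(k,\Lambda)$ be the smallest $C$ such that $\fdr_k\le C\pi_0q$ for all $m$ and $q$, all $\Lambda$-linked true nulls, all false nulls and all compliant procedures. The next theorem shows that the range of $k$, the cube root and the pole in \eqref{eq:main} are all necessary. Constants implied by $\asymp$ and $O(\cdot)$ are universal.

\begin{theorem}\label{thm:opt}
If $k\le\Lambda$, then $K(k,\Lambda)=\infty$. If $k>\Lambda$, then
\[
K(k,\Lambda)-1\asymp\Big(\frac\Lambda k\Big)^{1/3}+\frac{\Lambda}{k-\Lambda}.
\]
If $\Lambda$ is an integer and $k\ge2\Lambda$, then $K(k,\Lambda)=1+(3\Lambda/k)^{1/3}+O(\sqrt{\Lambda/k})$.
\end{theorem}

Joint normality gives a faster rate. Let $d=1$ stand for one-sided tests, $p_i=\Phi(-Z_i)$, and $d=2$ for two-sided tests, $p_i=2\Phi(-|Z_i|)$. Call the true nulls \emph{Gaussian with score $\Lambda$} if $Z_1,\dots,Z_n$ are jointly normal with standard marginals and $\sum_j|r_{ij}|^d\le\Lambda$ for all $i$. The correlation matrix may be singular. For either value of $d$, let $G(k,\Lambda)$ be the analogue of $K(k,\Lambda)$ for this class.

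\begin{theorem}\label{thm:gauss}
If $k\le\Lambda$, then $G(k,\Lambda)=\infty$. If $k>\Lambda$, then
\[
G(k,\Lambda)-1\asymp\sqrt{\frac\Lambda k}+\frac{\Lambda}{k-\Lambda}.
\]
\end{theorem}

The lower bounds in both theorems hold for BHq itself. Under joint independence, \eqref{eq:dsz} remains sharper than \eqref{eq:main}, and Theorems \ref{thm:opt} and \ref{thm:gauss} show that for large $k$ this loss is unavoidable even when $\Lambda=1$. The original constant does survive asymptotically for Gaussian nulls that contain no near-duplicates.

\begin{proposition}\label{prop:ck}
Fix $k\ge2$, $\Lambda\ge1$ and $\rho<1$. If the true nulls are Gaussian with score $\Lambda$ and $|r_{ij}|\le\rho$ for $i\ne j$, then every compliant procedure satisfies $\fdr_k\le(C_k+\varepsilon_n)\pi_0q$, where the sequence $\varepsilon_n\to0$ depends only on $k$, $\Lambda$ and $\rho$.
\end{proposition}

Several earlier results allow dependent true nulls together with arbitrary false nulls. The general bound of Benjamini and Yekutieli \cite{BY} grows like $\log m$. Su \cite{Su} proved $\fdr\le q+q\log(1/q)$ for compliant procedures when the true nulls are positively regression dependent. Through his linking theorem, Chi, Ramdas and Wang \cite{CRW} obtained the same order for BHq under negative dependence, and Wei \cite{Wei} obtained it for Gaussian true nulls with any correlation matrix. See also \cite{SG} for decaying Gaussian correlations. These results concern the usual FDR, for which the logarithm is needed even with independent true nulls \cite{Su}. The bounds they imply for $\fdr_k$ keep that logarithm and do not approach $\pi_0q$ as $k$ grows.

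Other work assumes more about the joint model. Nguyen and Fithian \cite{NF} modify BHq using a known dependency graph on all the $p$-values. Clarke and Hall \cite{CH} show that light-tailed linear processes behave asymptotically like independent statistics in multiple testing, and Proposition \ref{prop:ck} rests on the same phenomenon. To our knowledge, a bound of the form \eqref{eq:dsz}, with arbitrary false nulls and a constant free of $m$ and $q$, has previously been established only for jointly independent true nulls.

\section{Examples of Linked Nulls}\label{sec:link}

A pair with $c_{ij}\le0$ has linkage zero. Since linkage never exceeds $1$, this proves the first two parts of Corollary \ref{cor:cases}. The third is the following lemma. The variance of null counts under correlation has long been studied \cite{Owen}, including through the Hermite expansion used here \cite{SL}.

\begin{lemma}\label{lem:mehler}
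If $(Z_i,Z_j)$ is standard bivariate normal with correlation $r$, then $w_{ij}\le r^2$ for two-sided tests and $w_{ij}\le r_+$ for one-sided tests.
\end{lemma}

\begin{proof}
Let $h_l$ be the orthonormal Hermite polynomials and put $a_l(u)=\E[h_l(Z_i);p_i\le u]$. Mehler's formula and Parseval's identity give
\begin{equation}\label{eq:mehler}
c_{ij}(u)=\sum_{l\ge1}a_l(u)^2r^l,\qquad\sum_{l\ge1}a_l(u)^2\le u.
\end{equation}
The function $a_l$ is the integral from $0$ of $v\mapsto\E[h_l(Z_i)\mid p_i=v]$, which has norm at most $1$ in $L^2(0,1)$. Hardy's inequality therefore gives
\begin{equation}\label{eq:hardy}
\int_0^1a_l(u)^2u^{-2}\dd u\le4.
\end{equation}
For two-sided tests, $a_l=0$ when $l$ is odd. Thus $c_{ij}(u)\le r^2u$, and the integral in \eqref{eq:link} is at most $4r^2/(1-r^2)$. For one-sided tests with $r\ge0$, the same bounds hold with $r$ in place of $r^2$. For one-sided tests with $r<0$, Slepian's inequality gives $c_{ij}\le0$.
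\end{proof}

The case $\Lambda=1$ already includes natural designs to which \eqref{eq:dsz} does not apply.

\begin{example}[Screening for interactions]\label{ex:fact}
Individuals are sampled independently from a common distribution. Each receives a uniformly random vector $x$ of $\pm1$ factors and gives a response $y\in\{\pm1\}$, which may depend on $x$ in any way. For a set $I$ of factors, let $\xi_I=y\prod_{l\in I}x_l$. Test $\E\xi_I\le0$ with the binomial $p$-value for the number of individuals having $\xi_I=1$.

For $I\ne I'$ we have $\E\xi_I\xi_{I'}=0$, so two true nulls satisfy $\cov(\xi_I,\xi_{I'})=-\E\xi_I\E\xi_{I'}\le0$. Two binary variables with nonpositive covariance are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables \cite{JP}. Hence the true nulls are $1$-linked. They need not be jointly independent, even if $y$ is independent of $x$, because $\xi_{\{1\}}\xi_{\{2\}}\xi_{\{3\}}\xi_{\{1,2,3\}}=1$ ties together the parities of four counts.
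\end{example}

\section{Proving FDR Control Using Pairs of Nulls}\label{sec:proof}

We start from the pathwise bound of \cite{DSZ}. Let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered true null $p$-values. If $V\ge k$, compliance forces $p_{(V)}\le qR/m$, and so
\begin{equation}\label{eq:path}
\fdp_k:=\frac VR\one\{V\ge k\}\le\pi_0q\,M_k,\qquad M_k:=\max_{k\le j\le n}\frac{j}{np_{(j)}},
\end{equation}
where $M_k=0$ if $n<k$. All our upper bounds on $\fdr_k$ are bounds on $\E M_k$.

\subsection{Bounding $\fdr_k$}

Let $N(t)=\#\{i:np_i\le t\}$ for $t\ge0$. For $\Lambda$-linked nulls,
\begin{equation}\label{eq:mom}
\E N(t)\le t,\qquad\E\big(N(t)-t\big)_+^2\le\var N(t)=\sum_{i,j}c_{ij}(t/n)\le\Lambda t.
\end{equation}
The idea is to use the monotonicity of $N$ to dominate $M_k$ by integrals over $t$, whose expectations involve one threshold at a time. For $s>0$ define
\[
H(s)=\int_0^s\frac{N(t)\one\{N(t)\ge k\}}{t^2}\dd t,\qquad S(s)=\sup_{t\ge s}\frac{N(t)}t .
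\]
Then
\begin{equation}\label{eq:split}
M_k\le H(s)+\sup_{t\ge s}\frac{N(t)\one\{N(t)\ge k\}}{t}\le H(s)+S(s).
\end{equation}
Indeed, write $M_k=j/\tau$ with $\tau=np_{(j)}$, so that $N(t)\ge j\ge k$ for $t\ge\tau$. If $\tau\ge s$, the supremum is at least $M_k$. If $\tau<s$, use $j/\tau=\int_\tau^sjt^{-2}\dd t+j/s$.

\begin{lemma}\label{lem:head}
For $\Lambda$-linked nulls and $k>\Lambda$,
\[
\E H(k)\le\frac{5\Lambda}{k-\Lambda}+3.2\sqrt{\frac\Lambda k}.
\]
\end{lemma}

\begin{proof}
First consider $t\le\Lambda$, and let $I_t=\{i:np_i\le t\}$. If $|I_t|\ge k$, every $i\in I_t$ satisfies $\sum_{j\in I_t}(1-w_{ij})\ge k-\Lambda$. Hence
\[
(k-\Lambda)N(t)\one\{N(t)\ge k\}\le\sum_{i\ne j}(1-w_{ij})\one\{i,j\in I_t\}.
\]
Since $\P(i,j\in I_t)\le(t/n)^2+c_{ij}(t/n)_+$, the substitution $t=nu$ and \eqref{eq:link} yield
\[
(k-\Lambda)\E H(\Lambda)\le\Lambda+\frac1n\sum_{i\ne j}(1-w_{ij})\int_0^1\frac{c_{ij}(u)_+}{u^2}\dd u\le\Lambda+\frac4n\sum_{i\neq j}w_{ij}\le5\Lambda .
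\]

Now let $\Lambda<t<k$. The function $x\mapsto x/(x-t)^2$ decreases for $x>t$, so \eqref{eq:mom} gives
\[
\E\big[N(t);N(t)\ge k\big]\le\min\Big\{t,\frac{k\Lambda t}{(k-t)^2}\Big\}.
\]
With $\theta=\sqrt{\Lambda/k}$ and $t=kx$, it follows that
\[
\E[H(k)-H(\Lambda)]\le\int_{\theta^2}^1\min\Big\{1,\frac{\theta^2}{(1-x)^2}\Big\}\frac{\dd x}{x}.
\]
The range $x\ge1/(1+\theta)$ contributes at most $\log(1+\theta)\le\theta$. The remaining range, if nonempty, contributes at most
\[
\theta^2\Big[\log\frac{x}{1-x}+\frac1{1-x}\Big]_{\theta^2}^{1/(1+\theta)}\le\theta+3\theta^2\log\frac1\theta\le\Big(1+\frac3{\mathrm e}\Big)\theta .
\]
Finally, $2+3/\mathrm e<3.2$.
\end{proof}

The cube root comes from the next lemma. An excess of size $x$ in $N(t)/t$ must persist over a range of $\log t$ of length about $x$, so it uses up about $x^3/3$ of the integrated variance.

\begin{lemma}\label{lem:tail}
For $\Lambda$-linked nulls and all $s>0$,
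\[
\E\big(S(s)-1\big)_+\le\Big(\frac{3\Lambda}{s}\Big)^{1/3}+\frac32\sqrt{\frac\Lambda s}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=\int_0^xz^2(1+z)^{-1}\dd z$, which is convex and increasing for $x\ge0$. Suppose that $N(\tau)=(1+x)\tau$ with $\tau\ge s$ and $x>0$. For $\tau\le t\le(1+x)\tau$ we have $N(t)/t-1\ge z:=(1+x)\tau/t-1\ge0$, and $\mathrm dt/t=-\mathrm dz/(1+z)$. Integrating and taking the supremum over $\tau$ gives
\[
\Psi\big((S(s)-1)_+\big)\le\int_s^\infty\frac{(N(t)-t)_+^2}{t^3}\dd t .
\]
Put $v=\Lambda/s$ and $y=\E(S(s)-1)_+$. By \eqref{eq:mom} and Jensen's inequality, $\Psi(y)\le v$. Jensen's inequality for the density $3z^2/y^3$ on $[0,y]$ gives $\Psi(y)\ge y^3/(3+9y/4)$. Thus $y^3\le a^3+b^2y$, where $a=(3v)^{1/3}$ and $b=\frac32\sqrt v$. If $y>a+b$, then $y^3>ay^2+by^2>a^3+b^2y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} follows from \eqref{eq:path}, from \eqref{eq:split} with $s=k$, and from Lemmas \ref{lem:head} and \ref{lem:tail}.

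Now let $\Lambda=1$. If $M_k=j/\tau>2$ with $\tau=np_{(j)}$, then $M_k-2=\int_\tau^{j/2}jt^{-2}\dd t$, and $N(t)\ge j>2t$ on this range. Therefore
\[
\E M_k\le2+\int_0^\infty\E\big[N(t);\,N(t)\ge2,\ N(t)>2t\big]\frac{\dd t}{t^2}.
\]
For $t\le1$ the expectation is at most $\E[N(t)(N(t)-1)]\le t^2$, because $c_{ij}\le0$ for $i\neq j$. For $t>1$ the function $x/(x-t+1)^2$ decreases on $x\ge2t$, so the expectation is at most
\[
\frac{2t}{(t+1)^2}\E\big(N(t)-t+1\big)_+^2\le\frac{2t(\var N(t)+1)}{(t+1)^2}\le\frac{2t}{t+1}.
\]
The two ranges contribute at most $1$ and $2\log2$.
\end{proof}

\subsection{Sharpening the bound for Gaussian nulls}

Gaussian nulls with score $\Lambda$ are $\Lambda$-linked by Lemma \ref{lem:mehler}, so only Lemma \ref{lem:tail} needs to be improved. We use a fourth-moment inequality of Rosenthal type. Its proof, given in the appendix, applies Meyer's inequalities to sums of functions of correlated Gaussians, an idea taken from Nourdin and Nualart \cite{NN}. Below, $A$ is a universal constant that may change from line to line, and $\|f\|_p$ is the $L^p$ norm under the standard normal law.

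\begin{lemma}\label{lem:four}
Let $Z_1,\dots,Z_n$ be Gaussian with score $\Lambda$. Let $f\in L^4$ have mean zero, and let $f$ be even if $d=2$. Then
\[
\E\Big(\sum_if(Z_i)\Big)^4\le A\big(\Lambda^2n^2\|f\|_2^4+\Lambda^3n\|f\|_4^4\big).
\]
\end{lemma}

\begin{lemma}\label{lem:gtail}
For Gaussian nulls with score $\Lambda$ and all $s>0$, $\E(S(s)-1)_+\le A\sqrt{\Lambda/s}$.
\end{lemma}

\begin{proof}
For $s<\Lambda$ this follows from Lemma \ref{lem:tail}, so let $s\ge\Lambda$. Put $Y(t)=N(t)-\E N(t)$. Apply Lemma \ref{lem:four} to the centered indicator of $\{t<np_i\le t+h\}$. Both $\|f\|_2^2$ and $\|f\|_4^4$ are at most $h/n$, so
\[
\E\big(Y(t+h)-Y(t)\big)^4\le A\Lambda^2h^2\qquad(h\ge\Lambda).
\]
For an integer $j\le2^L$, the interval $(0,j\Lambda]$ is a disjoint union of dyadic blocks, with at most one block of each length $2^l\Lambda$. There are $2^{L-l}$ possible blocks of that length. Hence
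\[
\E\max_{j\le2^L}|Y(j\Lambda)|\le\sum_{l=0}^L\big(2^{L-l}A\Lambda^44^l\big)^{1/4}\le A\Lambda2^{L/2}.
\]
For $(j-1)\Lambda\le t\le j\Lambda$, monotonicity gives $N(t)-t\le Y(j\Lambda)+\Lambda$. Thus $\E\sup_{t\le T}(N(t)-t)_+\le A\sqrt{\Lambda T}$ for every $T\ge\Lambda$. Summing over the intervals $[2^ls,2^{l+1}s]$,
\[
\E(S(s)-1)_+\le\sum_{l\ge0}\frac{A\sqrt{2^{l+1}\Lambda s}}{2^ls}\le A\sqrt{\frac\Lambda s}.\qedhere
\]
\end{proof}

Together with \eqref{eq:path}, \eqref{eq:split} and Lemma \ref{lem:head}, this proves the upper bound in Theorem \ref{thm:gauss}.

\subsection{Optimality of the bounds}

We first check that \eqref{eq:path} loses nothing in the worst case. The choice of false nulls follows \cite{DSZ} and \cite[Lemma 2.4]{Su}.

\begin{lemma}\label{lem:adv}
Fix a distribution of $n\ge k$ true nulls with uniform marginals. If BHq satisfies $\fdr_k\le C\pi_0q$ for all $m$, $q$ and false null $p$-values, then $C\ge\E M_k$.
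\end{lemma}

\begin{proof}
Let $J$ attain the maximum in $M_k$ and put $R^*=\max\{J,\lceil mp_{(J)}/q\rceil\}$. Whenever $R^*-J\le m-n$, set $R^*-J$ false null $p$-values to $0$. Set all the remaining ones to $1$.

On this event, at least $R^*$ of the $p$-values are at most $p_{(J)}\le qR^*/m$, so BHq rejects them all. It rejects no $p$-value equal to $1$. Hence $V\ge J\ge k$ and
\[
\fdp_k=\frac{V}{V+R^*-J}\ge\frac J{R^*}.
\]
If $p_{(J)}<q$, the event occurs for all large $m$, and $J/(R^*\pi_0q)\to M_k$ as $m\to\infty$. Fatou's lemma gives $C\ge\E[M_k;p_{(J)}<q]$. Let $q\uparrow1$.
\end{proof}

In the next two proofs, $b=\lfloor\Lambda\rfloor$ and $j=\lceil k/b\rceil$. Repeating each $p$-value of a family $b$ times produces a family whose $M_k$ equals the $M_j$ of the original. If $k>\Lambda$, then $2\le j\le4k/\Lambda$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:gauss}]
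If $k\le\Lambda$, take $n=k$ identical statistics. Then $\E M_k=\E[1/p_1]=\infty$.

Let $k>\Lambda$. Take $n'$ independent statistics and repeat each $b$ times, which gives score $b\le\Lambda$. Then $\E M_k\to C_j$ as $n'\to\infty$, by \cite[Section 3.2]{DSZ}. The law of large numbers and Stirling's bound give
\[
C_j-1\ge\E\Big(\frac j{\Gamma_j}-1\Big)_+\ge\frac{\E(j-\Gamma_j)_+}{j}=\frac{j^j\mathrm e^{-j}}{j!}\ge\frac1{\mathrm e\sqrt j}.
\]
By Lemma \ref{lem:adv}, $G(k,\Lambda)-1\ge\sqrt{\Lambda/k}/(2\mathrm e)$. This suffices if $k/(k-\Lambda)\le96$, since then $\Lambda/(k-\Lambda)\le96\sqrt{\Lambda/k}$.

Otherwise, let $r=1-3(k-\Lambda)/k\ge1/2$. Let $Z,\zeta$ be independent standard normals and put $Z'=rZ+\sqrt{1-r^2}\,\zeta$. Take $\lceil k/2\rceil$ copies of $Z$ and $\lfloor k/2\rfloor$ copies of $Z'$. Each row sum in the definition of the score is at most $k-\lfloor k/2\rfloor(1-r)\le\Lambda$. When $Z=z>0$ and $\zeta\ge0$, all $k$ of the $p$-values are at most $2\Phi(-rz)\le2\varphi(rz)/(rz)$, where $\varphi$ is the normal density. Consequently
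\[
\E M_k=\E\frac1{p_{(k)}}\ge\frac12\int_0^\infty\frac{rz\,\varphi(z)}{2\varphi(rz)}\dd z=\frac{r}{4(1-r^2)}\ge\frac{k}{48(k-\Lambda)}.
\]
Thus $G(k,\Lambda)-1\ge k/(96(k-\Lambda))$, which completes the proof.
\end{proof}

For Theorem \ref{thm:opt} we need an example in which Lemma \ref{lem:tail} is nearly an equality. We start from evenly spaced points, whose counts have almost no variance, and collapse one randomly placed interval to its left endpoint. The details are in the appendix.

\begin{lemma}\label{lem:cube}
For every $k\ge2$ there are $1$-linked uniform $p$-values with $\E M_k\ge1+(3/k)^{1/3}-O(k^{-2/3})$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The upper bounds follow from Theorem \ref{thm:main}. Since $K\ge G$, Theorem \ref{thm:gauss} settles the case $k\le\Lambda$ and gives a lower bound of order $\sqrt{\Lambda/k}+\Lambda/(k-\Lambda)$ for $K-1$ when $k>\Lambda$.

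Apply Lemma \ref{lem:cube} with $j$ in place of $k$ and repeat each $p$-value $b$ times. The resulting family is $b$-linked, so Lemma \ref{lem:adv} gives
\[
K(k,\Lambda)\ge1+(3/j)^{1/3}-O(j^{-2/3}).
\]
For integer $\Lambda$ we have $j=k/\Lambda+O(1)$, which proves the last assertion. For general $\Lambda$, the display gives a lower bound of order $(\Lambda/k)^{1/3}$ once $j$ exceeds a universal constant. For smaller $j$, the ratio $\Lambda/k\ge1/j$ is bounded below, and the Gaussian lower bound suffices.
\end{proof}

\subsection{Bounding $\fdr^k$}

Dwork, Su and Zhang also consider $\fdr^k=\E[V/R;R\ge k]$. This is the usual FDR of the procedure that withholds any list of fewer than $k$ discoveries. With $\alpha=\pi_0q$, they prove $\fdr^k\le\alpha+2\sqrt{\alpha/k}$ for independent true nulls. Our lemmas extend this as well.

\begin{theorem}
For $\Lambda$-linked true nulls, every compliant procedure and every $k\ge1$,
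\[
\fdr^k\le\alpha+\Big(\frac{3\Lambda\alpha^2}{k}\Big)^{1/3}+\frac32\sqrt{\frac{\Lambda\alpha}k}.
\]
For Gaussian nulls with score $\Lambda$, $\fdr^k\le\alpha+A\sqrt{\Lambda\alpha/k}$.
\end{theorem}

\begin{proof}
Compliance gives $V\le N(\alpha R)$, so $V/R\le\alpha S(\alpha k)$ when $R\ge k$. Apply Lemma \ref{lem:tail} or Lemma \ref{lem:gtail} with $s=\alpha k$.
\end{proof}

\section{FDR Control of PrivateBHq under Dependence}\label{sec:private}

PrivateBHq selects $m'$ small log $p$-values by repeated noisy minimization and applies a step-up rule to noisy versions of them. We use two facts from \cite[Theorem 3 and Proposition 4.1]{DSZ}. Suppose that changing one record changes $\log\max\{p,\nu\}$ by at most $\eta$ for each of the $m$ $p$-values $p$, where $\nu$ is the truncation level. Suppose also that $\varepsilon\le0.5$, $\delta\le0.1$ and $m'\ge10$. With Laplace noise of scale $\beta=\eta\sqrt{10m'\log(1/\delta)}/\varepsilon$ and cutoffs $\log(qj/m)-\beta\log(6m'/q)$, the procedure is $(\varepsilon,\delta)$-differentially private, and it is compliant with probability at least $1-0.1q$.

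\begin{theorem}
In this setting, suppose that the true nulls are $\Lambda$-linked and $k>\Lambda$. Then PrivateBHq satisfies $\fdr_k\le(B\pi_0+0.1)q$, where $B$ is the bracket in \eqref{eq:main}. If $\Lambda=1$, then also $\fdr_k\le4.49q$ for all $k\ge2$.
\end{theorem}

\begin{proof}
On the event of compliance \eqref{eq:path} holds, and elsewhere $\fdp_k\le1$. Thus $\fdr_k\le\pi_0q\E M_k+0.1q$. Use the bounds on $\E M_k$ from the proof of Theorem \ref{thm:main}.
\end{proof}

The procedure is unchanged and does not need to know $\Lambda$. The theorem covers Example \ref{ex:fact}, whose binomial $p$-values are shown to have small sensitivity in \cite[Section 2.2]{DSZ}.

\section{Discussion}\label{sec:disc}

The robustness of compliant procedures to arbitrary false nulls does not require independent true nulls. Pairwise information is enough, and its effect is governed by the ratio $k/\Lambda$.

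Three questions remain. First, we have not found the exact value of $K(k,\Lambda)$ for fixed $k$; for instance, we know only that $C_2\le K(2,1)\le3+2\log2$. Second, the constant in the Gaussian upper bound is not explicit. It would be useful to know whether repeated independent statistics are asymptotically least favorable when $\Lambda$ is an integer. Third, choosing $k$ requires an upper bound on $\Lambda$. When no public source provides one, that bound must itself be estimated privately.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:ck}]
By \eqref{eq:path}, it suffices to show that $\limsup\E M_k\le C_k$ along any sequence of admissible correlation matrices with $n\to\infty$.

\emph{Poisson limit.} We use the normal comparison method of \cite[Chapter 4]{LLR}. Let $E\subset[0,\infty)$ be a finite union of bounded intervals. The event $np_i\in E$ has the form $Z_i\in E_n$, where $E_n$ has boundedly many boundary points, each with square $(2+o(1))\log n$.

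Interpolate linearly between the identity and the correlation matrix. The derivative of a normal density in $r_{ij}$ is its mixed derivative in the coordinates $i$ and $j$. Integrating this identity over $(E_n^c)^n$ gives
\[
\Big|\P(np_i\notin E\text{ for all }i)-\Big(1-\frac{|E|}n\Big)^n\Big|
\le\sum_{i<j}|r_{ij}|\sum_{x,y\in\partial E_n}\sup_{0\le s\le1}\varphi_2(x,y;sr_{ij}),
\]
where $\varphi_2$ is the standard bivariate normal density. Since
\[
\varphi_2(x,y;r)\le\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{x^2+y^2}{2(1+|r|)}\Big)\qquad(|r|\le\rho),
\]
the difference is at most $n^{o(1)}\sum_{i<j}|r_{ij}|n^{-2/(1+|r_{ij}|)}$.

For either value of $d$ we have $\sum_{i,j}r_{ij}^2\le\Lambda n$. By Cauchy--Schwarz, pairs with $|r_{ij}|\le1/4$ contribute at most $\sqrt\Lambda\,n^{3/2-8/5+o(1)}$. There are at most $16\Lambda n$ other pairs, and they contribute at most $n^{1-2/(1+\rho)+o(1)}$. Both terms tend to zero.

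Thus the probability that the points $np_i$ avoid $E$ tends to $\mathrm e^{-|E|}$, and their mean number in $E$ tends to $|E|$. By Kallenberg's criterion \cite[Theorem A.1]{LLR}, these two facts imply convergence to a unit-rate Poisson process.

\emph{Passing to expectations.} Fix $\delta\in(0,1)$. Let $t_l=\delta(1+\delta)^l$ for $0\le l\le L$, where $t_L\ge\delta^{-2}$, and put
\[
F=\max\Big\{1,\ \max_{l\le L}\frac{N(t_l)\one\{N(t_l)\ge k\}}{t_l}\Big\}.
\]
The first inequality in \eqref{eq:split} and the monotonicity of $N$ give
\[
M_k\le H(\delta)+(1+\delta)F+\big(S(t_L)-1\big)_+.
\]
By \eqref{eq:mom}, $F$ is bounded in $L^2$. Its mean therefore converges to the corresponding Poisson mean, which is at most $C_k$. The last term has mean at most $A\sqrt\Lambda\,\delta$ by Lemma \ref{lem:gtail}.

For the first term, \eqref{eq:mehler} gives $c_{ij}(u)\le|r_{ij}|^d\psi(u)$ for $i\ne j$, where $\psi=\sum_{l\ge d}\rho^{l-d}a_l^2$. The function $\psi(u)/u^2$ is integrable by \eqref{eq:hardy}. Using $N\one\{N\ge k\}\le N(N-1)$, we get
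\[
\E H(\delta)\le\delta+\Lambda\int_0^{\delta/n}\frac{\psi(u)}{u^2}\dd u=\delta+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:four}]
Let $X$ be a standard Gaussian vector, and let $\mathcal L$ multiply the degree-$l$ Hermite component of a polynomial in $X$ by $l$. Meyer's inequalities \cite[Theorem 1.5.1]{Nu} state that for $1<p<\infty$ and every polynomial $P$,
\begin{equation}\label{eq:meyer}
B_{p,d}^{-1}\|\nabla^dP\|_p\le\|\mathcal L^{d/2}P\|_p\le B_{p,d}\big(\|\nabla^dP\|_p+\|P\|_p\big).
\end{equation}
Here tensors carry the Hilbert--Schmidt norm, and $B_{p,d}$ does not depend on the dimension. Also, if $W$ is a vector-valued polynomial with mean zero, the Gaussian Poincar\'e inequality gives
\[
\E|W|^4=\var|W|^2+(\E|W|^2)^2\le4\E\big[|W|^2|\nabla W|^2\big]+\E|W|^2\,\E|\nabla W|^2.
\]
By Cauchy--Schwarz, it follows that
\begin{equation}\label{eq:poinc}
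\|W\|_4\le\sqrt5\,\|\nabla W\|_4.
\end{equation}

Polynomials are dense in $L^4$, so we may assume that $f=\sum_{l\ge d}f_lh_l$ is a polynomial, even if $d=2$. Write $Z_i=\langle v_i,X\rangle$ with unit vectors $v_i$, and set
\[
g=\sum_{l\ge d}l^{-d/2}f_lh_l,\qquad P=\sum_ig(Z_i).
\]
Then $\mathcal L^{d/2}P=\sum_if(Z_i)$ and $\E P=0$. If $d=2$, then $P$ is even in $X$, so $\E\nabla P=0$ as well. In both cases \eqref{eq:poinc} yields $\|P\|_4\le5\|\nabla^dP\|_4$. Moreover, with $\chi=(g^{(d)})^2$,
\[
|\nabla^dP|^2=\sum_{i,j}r_{ij}^d\,g^{(d)}(Z_i)g^{(d)}(Z_j)\le\Lambda\sum_i\chi(Z_i).
\]
The right-hand inequality in \eqref{eq:meyer} now gives
\[
\E\Big(\sum_if(Z_i)\Big)^4\le A\Lambda^2\E\Big(\sum_i\chi(Z_i)\Big)^2 .
\]
Let $\chi_l$ be the Hermite coefficients of $\chi$, which is even if $d=2$. Mehler's formula shows that
\[
\var\sum_i\chi(Z_i)=\sum_{l\ge d}\chi_l^2\sum_{i,j}r_{ij}^l\le\Lambda n\|\chi\|_2^2.
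\]
Hence $\E(\sum_i\chi(Z_i))^2\le n^2\|g^{(d)}\|_2^4+\Lambda n\|g^{(d)}\|_4^4$. Finally, the left-hand inequality in \eqref{eq:meyer}, in dimension one, gives $\|g^{(d)}\|_p\le A\|f\|_p$ for $p=2$ and $p=4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Take any $n\ge6k^3$ and define $\lambda\in(0,1)$ by $(1+\lambda)k\lambda^3/3=1-1/k$. Then $\lambda=(3/k)^{1/3}-O(k^{-2/3})$.

\emph{Construction.} Let $U$ be uniform on $(0,1)$ and start with the points $1-U,\dots,n-U$. For $0\le t\le n$, the number of them in $[0,t]$ is $\lfloor t+U\rfloor$. This count has mean $t$ and variance at most $1/4$. Because it takes at most two consecutive values, it has the smallest variance among integer variables with mean $t$.

Independently, draw $\sigma$ with density $k/x^2$ on $[k,\infty)$. If $\sigma\le k^2$, move all points in $(\sigma,(1+\lambda)\sigma]$ to $\sigma$. The number of points in $[0,t]$ becomes $Q(t)=\lfloor g(t)+U\rfloor$, where
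\[
g(t)=\begin{cases}(1+\lambda)\sigma&\text{if }\sigma\le k^2\text{ and }\sigma\le t\le(1+\lambda)\sigma,\\ t&\text{otherwise.}\end{cases}
\]
The mean $\mu(t)=\E Q(t)=\E g(t)$ is continuous and nondecreasing, with $\mu(0)=0$ and $\mu(n)=n$. Label the points $x_1,\dots,x_n$ in uniformly random order and put $p_i=\mu(x_i)/n$. Each $x_i$ has distribution function $\mu/n$, so the $p_i$ are exchangeable and uniform.

\emph{Linkage.} We claim that
\begin{equation}\label{eq:claim}
\var Q(t)\le\mu(t)\big(1-\mu(t)/n\big)\qquad(0\le t\le n).
\end{equation}
Outside $[k,2k^2]$ we have $g(t)=t$, and \eqref{eq:claim} follows by comparing $Q(t)$ with a binomial variable of the same mean. For $t\in[k,2k^2]$ and $l\in\{1,2\}$,
\[
\E(g(t)-t)^l\le\int_{t/(1+\lambda)}^t\big((1+\lambda)x-t\big)^l\frac k{x^2}\dd x\le\frac{(1+\lambda)k\lambda^{l+1}t^{l-1}}{l+1}.
\]
The case $l=1$ gives $t\le\mu(t)\le t+k\lambda^2\le n/2$. The case $l=2$ and conditioning on $\sigma$ give
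\[
\var Q(t)\le\frac14+\Big(1-\frac1k\Big)t\le\Big(1-\frac3{4k}\Big)t\le t\Big(1-\frac tn\Big)\le\mu(t)\Big(1-\frac{\mu(t)}n\Big).
\]
This proves \eqref{eq:claim}. Given $u\in(0,1)$, let $t$ be the largest solution of $\mu(t)=nu$. Then $\#\{i:p_i\le u\}=Q(t)$, so exchangeability and \eqref{eq:claim} give
\[
nu(1-u)+n(n-1)c_{12}(u)=\var Q(t)\le nu(1-u).
\]
Thus $c_{ij}\le0$ for all $i\ne j$, and the $p$-values are $1$-linked.

\emph{Size of $M_k$.} The event $\sigma\le k^2$ has probability $1-1/k$. On this event, $J=Q(\sigma)$ satisfies $J\ge k$ and $J\ge(1+\lambda)\sigma-1$, while $np_{(J)}\le\mu(\sigma)\le\sigma+k\lambda^2$. Since $\sigma\ge k$,
\[
\E M_k\ge\Big(1-\frac1k\Big)\frac{1+\lambda-1/k}{1+\lambda^2}=1+\Big(\frac3k\Big)^{1/3}-O(k^{-2/3}).\qedhere
\]
\end{proof}

\end{document}
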